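\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Boundary Control of Eddy Currents in Polyhedra by One Scalar Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study eddy currents driven only by an electric current injected through a
patch of the boundary. The rest of the boundary is insulated, and no magnetic
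flux crosses it anywhere. This is a single scalar control, and the fields it
produces are invisible to the surface curl that is used to regularize boundary
control problems. We prove that in a homogeneous isotropic conductor shaped as
any Lipschitz polyhedron, a current through an arbitrarily small patch brings
every initial field exactly to rest in any time $T>0$. For $T\le1$ the cost is at
most $\exp(C_pT^{-p})$, for every $p>1$. In the frequency domain, such currents
approximate, on an interior region with connected complement, every solution
defined near that region, at a cost polynomial in the accuracy. Here finitely
many electrodes suffice, and the material inside the region may be anisotropic
and discontinuous. Both results fail for homogeneous bodies of revolution, such
as the ball and the circular cylinder, even if the whole boundary is used. The
main tool is a spectral inequality on polyhedra with one scalar boundary
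observation.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Antil and D\'iaz \cite{AD} developed a theory of optimal boundary control for the
time-harmonic eddy current equations on Lipschitz polyhedra. Their control is the
whole tangential trace $z$ of the field, and it is penalized by
$\alpha\|\curl_\Gamma z\|^2+\beta\|z\|^2$. One of their motivations is the model of
\cite{Bossavit,BRS}, in which a conductor is fed through electrodes and no
magnetic flux crosses its boundary; see also \cite{HS,TV} for current and voltage
excitation and for its optimal control.

Electrodes produce only very special controls. The electric trace is a surface
gradient, so it is described by one scalar function instead of two. It also lies
in the kernel of $\curl_\Gamma$, which is the subspace that is removed in
\cite[Sec.~4.6]{AD} in order to take $\beta=0$. It is therefore natural to ask
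how much control is left when only electrodes are available.

The known controllability results for Maxwell's equations that are closest to this
question use both tangential components. In the frequency domain, Runge
approximation from a boundary patch is proved in \cite{HLL}. It is made
quantitative in \cite{Pohjola}, following the scalar theory of \cite{RS}. For the
hyperbolic system see \cite{Lagnese}. With one scalar input there is a real
obstruction: in a ball the two polarizations decouple, and one of them is never
excited. A similar lack of density is noted in \cite{HRT} for the geomagnetic
excitation of a ball. Controllability with few components is known to be
delicate for fluids as well. It can depend on the shape of the domain \cite{LZ},
on the presence of a corner in two dimensions \cite{OP}, or on the nonlinearity
\cite{CL}.

We show that the obstruction disappears on every polyhedron. In the time domain
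the resulting controllability is exact. Spectral inequalities leading to null
controllability are available for the scalar heat equation, in smooth domains
\cite{LR} and in polyhedra \cite{AEWZ}, and for the Stokes system in smooth
domains \cite{CSL}. To our knowledge, none was available for the eddy current
system with a scalar boundary observation.

\subsection{Problem setup and main results}

Let $\Omega\subset\R^3$ be a bounded connected Lipschitz polyhedron with boundary
$\Gamma$ and outward normal $n$. It need not be convex or simply connected. Let
$\Sigma$ be an open square, as small as we like, contained in a face. Controls
belong to $L^2_0(\Sigma)$, the functions of mean zero, and are extended by zero
to $\Gamma$. With permeability $\mu$ and conductivity $\kappa$, the system is
\begin{equation}\label{eq:strong}
\begin{aligned}
&\partial_t(\mu H)+\curl E=0,\qquad \curl H=\kappa E &&\text{in }\Omega,\\
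&\kappa E\cdot n=g,\qquad \mu H\cdot n=0,\qquad
  E\times n=\nabla_\Gamma\varphi\times n &&\text{on }\Gamma .
\end{aligned}
\end{equation}
The voltage $\varphi$ is an unknown. Its existence follows from
$\mu H\cdot n=0$ when $\Omega$ is simply connected. In general it also says that
$E$ has no circulation along closed curves on $\Gamma$. Accordingly, we set
\begin{gather*}
X:=H_0(\curl;\Omega)+\nabla H^1(\Omega),\\
\mathcal H:=\{v\in L^2(\Omega)^3:\ \dv v=0,\ v\cdot n=0\text{ on }\Gamma\},
\qquad X_0:=X\cap\mathcal H .
\end{gather*}
We write $v=v_0+\nabla\varphi_v$ for $v\in X$. The number
$\int_\Sigma g\varphi_v\,dS$ does not depend on this decomposition
(Lemma~\ref{lem:X}).

Let $\mu$ and $\kappa$ be positive constants. Write $\mu H=\curl y$ and
$E=-\partial_ty+\nabla\psi$, where $y(t)\in X_0$, $\Delta\psi=0$ and
$\kappa\partial_n\psi=g$. The weak form of \eqref{eq:strong} is then
\begin{equation}\label{eq:transient}
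\frac{d}{dt}\int_\Omega\kappa\,y\cdot v+\int_\Omega\mu^{-1}\curl y\cdot\curl v
=-\int_\Sigma g\varphi_v\,dS\quad\forall v\in X_0,\qquad y(0)=y_0 .
\end{equation}
For $y_0\in\mathcal H$ and $g\in L^2(0,T;L_0^2(\Sigma))$ it has a unique solution
$y\in C([0,T];\mathcal H)\cap L^2(0,T;X_0)$. Our main result is the following.

\begin{theorem}[null controllability]\label{thm:null}
Let $\Omega$ be a Lipschitz polyhedron, let $\mu,\kappa$ be positive constants,
and let $p>1$. There is $C=C(\Omega,\Sigma,\mu,\kappa,p)$ such that for every
$T\in(0,1]$ and every $y_0\in\mathcal H$ there is a control
$g\in L^2(0,T;L^2_0(\Sigma))$ with
\[
y(T)=0,\qquad
\|g\|_{L^2((0,T)\times\Sigma)}\le \exp(CT^{-p})\,\|y_0\|_{L^2(\Omega)} .
\]
\end{theorem}

If the current is switched off at time $T$, then $E$ and $H$ vanish from then on.
In particular, the state can also be brought to rest at any time $T>1$.

In the frequency domain we allow an inclusion. Let $D\Subset\Omega$ be open, with
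$\Omega\setminus\overline D$ connected. Let $\mu,\kappa\in
L^\infty(\Omega;\R^{3\times3})$ be symmetric and uniformly positive definite, and
assume that
\begin{equation}\label{eq:hom}
\mu\text{ and }\kappa\text{ are constant multiples of the identity in }
\Omega\setminus\overline D .
\end{equation}
For real $\omega\ne0$, the electric field $u_g\in X$ is defined by
\begin{equation}\label{eq:harm}
a(u_g,v):=\int_\Omega\mu^{-1}\curl u_g\cdot\curl v+\ii\omega\,\kappa u_g\cdot v
=\ii\omega\int_\Sigma g\varphi_v\,dS\qquad\forall v\in X .
\end{equation}

\begin{theorem}[time-harmonic control]\label{thm:runge}
Let $\Omega$, $D$, $\mu$, $\kappa$ be as above, and let $D'\subset\Omega$ be an
open set containing $\overline D$. There are $C,b>0$ with the following property.
If $u_d\in H(\curl;D')$ solves $\curl(\mu^{-1}\curl u_d)+\ii\omega\kappa u_d=0$
in $D'$ and $\eps\in(0,1)$, then some $g\in L^2_0(\Sigma)$ satisfies
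\[
\|u_g-u_d\|_{H(\curl;D)}\le\eps\|u_d\|_{H(\curl;D')},\qquad
\|g\|_{L^2(\Sigma)}\le C\eps^{-b}\|u_d\|_{H(\curl;D')} .
\]
The same accuracy is reached by finitely many perfectly conducting electrodes in
$\Sigma$, carrying total currents $\iota_j$ with
$\sum_j|\iota_j|\le C\eps^{-b}\|u_d\|_{H(\curl;D')}$.
\end{theorem}

Thus the polynomial form of the cost in \cite[Thm.~3]{RS} survives the loss of
one control component. Proposition~\ref{prop:rev} shows that the conclusions of
both theorems are false for bodies of revolution.

Theorem~\ref{thm:null} rests on the spectral inequality of
Theorem~\ref{thm:spectral}, whose proof has three parts. First, the boundary
conditions on three faces with independent normals turn one scalar observation
into an interior bound for the whole field. Second, this bound must be carried
almost to the boundary. Propagation of smallness into a sharp wedge loses too much
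for this purpose, so we first continue the eigenfields around each convex edge to
a half-space. Third, the vertices are treated by a multiplier identity for the
wave equation. We do not use a Carleman estimate. The method needs a homogeneous
background, and we do not know whether $p=1$ is admissible in
Theorem~\ref{thm:null}.

\medskip
\noindent{\bf Outline:} Section~\ref{s:prelim} collects notation and standard
facts. Section~\ref{s:faces} recovers the field from one scalar trace, and
Section~\ref{s:freq} deduces Theorem~\ref{thm:runge} and a consequence for the
regularization in \cite{AD}. The spectral inequality is proved in
Section~\ref{s:spec}, and Theorem~\ref{thm:null} in Section~\ref{s:null}.
Section~\ref{s:rev} treats bodies of revolution.

\section{Notation and preliminary results}\label{s:prelim}

Functions are complex valued. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the
norm and the Hermitian product of $L^2(\Omega)$, and $\|\cdot\|_A$ for the norm of
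$L^2(A)$. The constants $C,c>0$ and $\theta\in(0,1)$ may change from line to line,
and $A\lesssim B$ means $A\le CB$. We put $d(x):=\dist(x,\Gamma)$.

We use two results of \cite[Thm.~2.8 and Prop.~3.7]{ABDG}. On a bounded Lipschitz
domain, $H_0(\curl)\cap H(\dv)$ and $H(\curl)\cap H_0(\dv)$ are compactly embedded
in $L^2$. On a Lipschitz polyhedron,
\begin{equation}\label{eq:emb}
H(\curl)\cap H_0(\dv)\hookrightarrow H^{s}\hookrightarrow L^3
\qquad\text{for some }s\in(\tfrac12,1).
\end{equation}
Near an interior point of a face, a field with curl and divergence in $L^2$ and
zero normal trace is in $H^1$. To see this, extend its normal component oddly and
its tangential components evenly.

\subsection{Well-posedness of the state equations}

\begin{lemma}\label{lem:X}
The space $X$ is closed in $H(\curl;\Omega)$. Every $v\in X$ has a decomposition
$v=v_0+\nabla\varphi_v$ with $v_0\in H_0(\curl;\Omega)$ and
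$\|v_0\|_{H(\curl)}+\|\varphi_v\|_{H^1}\lesssim\|v\|_{H(\curl)}$. The trace of
$\varphi_v$ is unique up to a constant on each component of $\Gamma$. Moreover,
$\curl v\cdot n=0$ on $\Gamma$.
\end{lemma}

\begin{proof}
By the compact embedding, $\curl H_0(\curl;\Omega)$ is closed in $L^2$. Hence we
can choose $v_0\in H_0(\curl;\Omega)$ with $\curl v_0=\curl v$ and
$\|v_0\|\lesssim\|\curl v\|$. A curl-free field in $H_0(\curl;\Omega)$, extended by
zero, is the gradient of a function on $\R^3$ that is locally constant outside
$\overline\Omega$. This shows that $v-v_0$ is a gradient, and it gives the
uniqueness statement. Closedness follows from the bound on the decomposition.
Finally, $\curl v=\curl v_0\in H_0(\dv;\Omega)$.
\end{proof}

Since $|a(v,\bar v)|\ge c\|v\|^2_{H(\curl)}$, problem \eqref{eq:harm} is
well-posed. The observation dual to our control is
\begin{equation}\label{eq:obs}
|v|_\Sigma:=\inf_{c\in\C}\|\varphi_v-c\|_{L^2(\Sigma)}\lesssim\|v\|_{H(\curl)},
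\qquad v\in X .
\end{equation}

The space $X_0$ is compactly embedded in $\mathcal H$. It is dense there, since it
contains the solenoidal test functions. A curl-free element of $X_0$ is a gradient
and hence vanishes. Therefore \eqref{eq:transient} is a standard parabolic
problem, and $\mathcal H$ has an orthonormal basis of real fields $w_j\in X_0$
with
\[
(\curl w_j,\curl v)=k_j^2(w_j,v)\quad\forall v\in X_0,\qquad
0<k_1\le k_2\le\cdots .
\]
This identity also holds for gradients $v$, and $X=X_0+\nabla H^1(\Omega)$. Thus
\begin{equation}\label{eq:eig}
\curl\curl w_j=k_j^2w_j,\quad\dv w_j=0\ \text{ in }\Omega,\qquad
w_j\cdot n=\curl w_j\cdot n=0\ \text{ on }\Gamma .
\end{equation}
Let $k\ge2$. On the span of the $w_j$ with $k_j\le k$, \eqref{eq:emb} gives
$\|v\|_{H^{1/2}}\lesssim k\|v\|$. Approximation by piecewise constants on a grid
of size $ck^{-2}$ is then injective on this span, so
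\begin{equation}\label{eq:weyl}
\#\{j:k_j\le k\}\lesssim k^6 .
\end{equation}

\subsection{Two interior estimates}

If $U$ is harmonic in a ball, then $\log\|U\|_{B_r}$ is a convex function of
$\log r$. Hence, for concentric balls with $r_1<r_2<r_3$,
\begin{equation}\label{eq:three}
\|U\|_{B_{r_2}}\le\|U\|_{B_{r_1}}^{\theta}\|U\|_{B_{r_3}}^{1-\theta},
\qquad\theta=\frac{\log(r_3/r_2)}{\log(r_3/r_1)} .
\end{equation}
If $(\Delta+\lambda^2)v=0$ in $B(x,r)\subset\R^3$, where $r\le1$, $|\lambda|\le k$
and $k\ge2$, then elliptic regularity on $B(x,r/k)$ gives
\begin{equation}\label{eq:int}
|\nabla^lv(x)|\le C_l\,(k/r)^{l+3/2}\|v\|_{B(x,r)},\qquad l\ge0 .
\end{equation}

\section{Recovering the field from one scalar trace}\label{s:faces}

Since $\Omega$ is bounded, the normals of its faces span $\R^3$. Choose balls
$B_0,B_1,B_2$, centered on faces with linearly independent normals $n_0,n_1,n_2$,
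such that each $\Omega\cap B_j$ is a half-ball. Let $F_j:=\Gamma\cap B_j$. We
arrange that $F_0\subset\Sigma$. As in \cite{LR}, we add a variable $s$ that makes
the equation elliptic.

\begin{proposition}\label{prop:faces}
Let $O\subset\Omega$ be open and connected and contain the three half-balls. Let
$I$ be a bounded open interval and $K\subset O\times I$ a compact set. There are
$C$ and $\theta$ such that every $e\in C^\infty(\overline I;X)$ with
\[
\curl\curl e=\partial_s^2e,\quad\dv e=0\ \text{ in }O\times I,\qquad
e\cdot n=0\ \text{ on }(F_0\cup F_1\cup F_2)\times I
\]
satisfies
\[
\sup_K\big(|e|+|\nabla e|\big)\le C\Big(\sup_{s\in I}|e(s)|_\Sigma\Big)^\theta
\Big(\sup_{s\in I}\|e(s)\|_{H(\curl)}\Big)^{1-\theta}.
\]
\end{proposition}

\begin{proof}
Normalize the last supremum to $1$, and put $\eta:=\sup_I|e(s)|_\Sigma\lesssim1$.
In this proof $\Delta$ is the Laplacian in $(x,s)\in\R^4$.

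Consider a distribution $q$, depending on $e$, on an open set
$\mathcal O\subset\R^4$. Call $q$ \emph{bounded} if for each
$\mathcal O'\Subset\mathcal O$ we have
$|\langle q,\zeta\rangle|\le C\|\zeta\|_{H^l}$ for all
$\zeta\in C_c^\infty(\mathcal O')$, with $C$ and $l$ independent of $e$. Call $q$
\emph{small} if the same holds with $C\eta^\theta$ in place of $C$, where
$\theta>0$ is also independent of $e$. Both notions are local. They are preserved
by linear combinations, derivatives and reflections. We use two rules.

\smallskip
(a) \emph{Let $\mathcal O$ be connected. If $q$ is bounded and $\Delta q$ is small
in $\mathcal O$, and $q$ is small in some nonempty open subset, then $q$ is small
in $\mathcal O$.}
Indeed, let $B\Subset\mathcal O$ be a ball, and let
$\chi\in C_c^\infty(\mathcal O)$ equal $1$ near $\overline B$. The Newtonian
potential $q_1$ of $\chi\Delta q$ is small, and $q-q_1$ is harmonic and bounded
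near $\overline B$. For harmonic functions, local Sobolev norms of all orders are
comparable after shrinking the domain. By \eqref{eq:three}, smallness of $q-q_1$
therefore spreads from any open subset of $B$ to $B$. Chains of balls give (a).

\smallskip
(b) \emph{Use coordinates in which $B_j$ is centered on $\{x_3=0\}$. If $q$ is odd
in $x_3$ and $\partial_3q$ is small in $B_j\times I$, then $q$ is small there.}
Indeed, it suffices to test $q$ with odd functions. An odd test function on a
smaller concentric cylinder is the $x_3$-derivative of a test function on that
cylinder, with a controlled norm.

\smallskip
Let $h:=\curl e$. All Cartesian components of $e$ and $h$ are harmonic in
$O\times I$. By Lemma~\ref{lem:X}, $h\cdot n=0$ on $\Gamma$, so $e(s)$ and $h(s)$
are in $H^1$ locally up to $F_j$. In $B_j$ we use right-handed orthonormal
coordinates with $\Omega\cap B_j=\{x_3>0\}\cap B_j$. For a component $f$ of $e$ or
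$h$, let $f^o$ be its odd extension. It is bounded in $B_j\times I$, and
\begin{equation}\label{eq:odd}
\Delta f^o=2\,f|_{F_j\times I}\otimes\delta'(x_3).
\end{equation}
Thus $e_3^o$ and $h_3^o$ are harmonic in each $B_j\times I$. On $F_0$ the full
trace of $e$ is $\nabla_\Gamma\varphi_e$, which is $O(\eta)$ in $H^{-1}(F_0)$.
Hence, in $B_0\times I$, $\Delta f^o$ is small for \emph{every} component $f$ of
$e$.

\smallskip
\emph{Step 1: $e\cdot n_0$ is small.}
In $B_0\times I$, the distribution
$\partial_1e_1^o+\partial_2e_2^o+\partial_3e_3^o$ is bounded and has a small
Laplacian. It vanishes for $x_3>0$, so it is small by (a). Its even part in $x_3$
is $\partial_3e_3^o$. By (b), $e_3^o$ is small. By (a), $e\cdot n_0$ is small in
$O\times I$.

\smallskip
\emph{Step 2: one derivative of $e\cdot n_j$ is small, for $j=1,2$.}
Rotate the coordinates in $B_j$ about the $x_3$-axis so that $n_0=(0,c_2,c_3)$.
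Then $c_2\neq0$, since $n_0$ and $n_j$ are not parallel. Let
$\Delta':=\partial_1^2+\partial_2^2$. For $x_3>0$ we have
\[
\Delta'e_2=\partial_1(\partial_1e_2-\partial_2e_1)
+\partial_2(\partial_1e_1+\partial_2e_2)
=\partial_1h_3-\partial_2\partial_3e_3 .
\]
Therefore the function
\[
q:=c_3\Delta'e_3^o+c_2\partial_1h_3^o-c_2\partial_2\partial_3e_3^o,
\]
which is harmonic and bounded in $B_j\times I$, equals $\Delta'(e\cdot n_0)$ for
$x_3>0$. By Step~1 and (a), $q$ is small. Its first two terms are odd in $x_3$ and
the last is even, so $\partial_3\partial_2e_3^o$ is small. By (b), so is
$\partial_2e_3^o$. Let $\nu$ be the unit vector of this $x_2$-axis. By (a),
$\partial_\nu(e\cdot n_j)$ is small in $O\times I$. Note that
$\nu\cdot n_0=c_2\ne0$.

\smallskip
\emph{Step 3: $e\cdot n_j$ is small.}
Return to $B_0$ and let $f:=e\cdot n_j$. The distribution $\partial_\nu f^o$ is
bounded, has a small Laplacian, and is small for $x_3>0$ by Step~2. It is
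therefore small in $B_0\times I$. Its even part is $\nu_3\partial_3f^o$, and
$|\nu_3|=|\nu\cdot n_0|\ne0$. By (b) and (a), $f$ is small in $O\times I$.

\smallskip
Since $n_0,n_1,n_2$ are independent, $e$ is small in $O\times I$. It is harmonic,
so the pointwise bound follows.
\end{proof}

\section{Control in the frequency domain}\label{s:freq}

\subsection{Proof of Theorem \ref{thm:runge}}

We use the usual duality argument for Runge approximation, cf.~\cite{RS}. Assume
that $\|u_d\|_{H(\curl;D')}=1$. Let $\ell$ be a bounded linear functional on
$H(\curl;D)$, and let $w\in X$ solve
\[
a(w,v)=\ell(v|_D)\qquad\forall v\in X .
\]
Then $\|w\|_{H(\curl)}\lesssim\|\ell\|$. The form $a$ is symmetric, so
$\ell(u_g|_D)=\ii\omega\int_\Sigma g\varphi_w\,dS$. Consequently,
\begin{equation}\label{eq:dual}
\sup\big\{|\ell(u_g|_D)|:\ g\in L_0^2(\Sigma),\ \|g\|_{L^2(\Sigma)}\le1\big\}
=|\omega|\,|w|_\Sigma .
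\end{equation}

Put $O:=\Omega\setminus\overline D$, and take the balls $B_j$ disjoint from
$\overline D$. Test the equation for $w$ with fields in $C_c^\infty(O)^3$ and with
gradients of functions that vanish near $\overline D$. By \eqref{eq:hom} this
gives
\[
\curl\curl w=\lambda^2w,\quad\dv w=0\ \text{ in }O,\qquad
w\cdot n=0\ \text{ on }\Gamma,
\]
where $\lambda^2=-\ii\omega\mu\kappa$ is constant. Proposition~\ref{prop:faces}
therefore applies to $e(x,s)=\exp(\lambda s)w(x)$.

Choose $\chi\in C_c^\infty(D')$ with $\chi=1$ near $\overline D$. We have
$\ell(u_d|_D)=a(w,\chi u_d)$. Subtracting the equation for $u_d$, tested with
$\chi w$, we obtain
\[
\ell(u_d|_D)=\int_{D'}\mu^{-1}\big(\curl w\cdot(\nabla\chi\times u_d)
-\curl u_d\cdot(\nabla\chi\times w)\big).
\]
The support of $\nabla\chi$ is a compact subset of $O$. Proposition
\ref{prop:faces} and Young's inequality give, with $b=(1-\theta)/\theta$,
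\begin{equation}\label{eq:supp}
|\ell(u_d|_D)|\le C|w|_\Sigma^\theta\|\ell\|^{1-\theta}
\le\tfrac{\eps}{2}\|\ell\|+C_1\eps^{-b}|\omega|\,|w|_\Sigma .
\end{equation}
The set of all $u_g|_D+r$ with $\|g\|_{L^2(\Sigma)}\le C_1\eps^{-b}$ and
$\|r\|_{H(\curl;D)}\le\eps/2$ is convex, balanced and weakly compact. By
\eqref{eq:dual}, the right side of \eqref{eq:supp} is the supremum of $|\ell|$ on
this set. By the Hahn--Banach theorem the set contains $u_d|_D$. This proves the
first assertion, with $\eps/2$ in place of $\eps$.

We now pass to finitely many electrodes; compare \cite{Hyvonen} for the static
case. Divide $\Sigma$ into $N^2$ equal squares $Q_j$ with centers $x_j$. Let the
electrode $\Gamma_j$ be the concentric square of half the side, and set
$\iota_j:=\int_{Q_j}g\,dS$. Then $\sum_j\iota_j=0$ and
$\sum_j|\iota_j|\lesssim\|g\|_{L^2(\Sigma)}$. Let $X_N$ be the closed subspace of
those $v\in X$ for which $\varphi_v$ is constant on each $\Gamma_j$. The electrode
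model of \cite{BRS}, in weak form, is to find $u_N\in X_N$ with
\begin{equation}\label{eq:electrodes}
a(u_N,v)=\ii\omega\sum_j\iota_j\,\varphi_v|_{\Gamma_j}
=\ii\omega\int_\Sigma g_N\varphi_v\,dS\qquad\forall v\in X_N ,
\end{equation}
where $g_N=\iota_j/|\Gamma_j|$ on $\Gamma_j$ and $g_N=0$ elsewhere.

The $g_N$ are bounded in $L^2(\Sigma)$ and converge weakly to $g$. Since the trace
map $H^1(\Omega)\to L^2(\Sigma)$ is compact, the functionals on the right of
\eqref{eq:electrodes} converge in the norm of $X'$ to the one in \eqref{eq:harm}.
Next let $v=v_0+\nabla\varphi$ with $\varphi\in C^\infty(\overline\Omega)$. Such
fields are dense in $X$. Take cutoffs $\chi_j$ equal to $1$ on $\Gamma_j$,
supported in disjoint cubes of side $O(1/N)$, with $|\nabla\chi_j|\lesssim N$.
Then
\[
v_N:=v-\nabla\sum_j\chi_j\big(\varphi-\varphi(x_j)\big)\in X_N,\qquad
\|v-v_N\|^2_{H(\curl)}=O(N^2N^{-3}).
\]
By Strang's lemma, $u_N\to u_g$ in $H(\curl;\Omega)$. Taking $N$ large completes
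the proof. \qed

\subsection{The kernel of the surface curl}

For a tangential field $z\in L^2(\Gamma)^3$ with
$\curl_\Gamma z\in L^2_0(\Gamma)$, let $\mathcal Sz$ be the solution of the
homogeneous time-harmonic equation with tangential trace $z$, as in \cite{AD}. In
that paper the state is observed on all of $\Omega$. If it is observed only on
$D$, the surface curl alone has no regularizing effect.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:runge}, for $\alpha\ge0$ and
$0\le\beta\le1$,
\[
\inf_z\Big\{\|\mathcal Sz-u_d\|_D^2+\alpha\|\curl_\Gamma z\|_{L^2(\Gamma)}^2
+\beta\|z\|_{L^2(\Gamma)}^2\Big\}
\le C\beta^{1/(b+1)}\|u_d\|^2_{H(\curl;D')},
\]
with $C$ independent of $\alpha$ and $\beta$. In particular, the infimum is zero
when $\beta=0$.
\end{corollary}

\begin{proof}
Let $z$ be the tangential trace of $u_g$. Then $u_g=\mathcal Sz$ and
$\curl_\Gamma z=0$. Near $\Gamma$ we have $\dv u_g=0$, and $\kappa u_g\cdot n=g$
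on $\Gamma$. On a Lipschitz domain, the $L^2(\Gamma)$ norm of the tangential trace
of a field is bounded by that of its normal trace and the $L^2$ norms of the
field, its curl and its divergence \cite{Costabel}. Applied to $u_g$ times a
cutoff, this gives $\|z\|_{L^2(\Gamma)}\lesssim\|g\|_{L^2(\Sigma)}$. The infimum
is thus at most $C(\eps^2+\beta\eps^{-2b})\|u_d\|^2_{H(\curl;D')}$ for every
$\eps\in(0,1)$. Now optimize in $\eps$.
\end{proof}

\section{A spectral inequality}\label{s:spec}

Fix $r_V>0$ such that the balls of radius $2r_V$ about the vertices of $\Omega$
are disjoint and $\Omega$ coincides with a cone in each of them. Let
\[
\Omega':=\{x\in\Omega:\ |x-x_V|>r_V\text{ for every vertex }x_V\}.
\]
For $k\ge2$ and complex coefficients $a_j$, define
\begin{equation}\label{eq:W}
W(x,z):=\sum_{k_j\le k}a_j\cosh(k_jz)\,w_j(x),\qquad z\in\C .
\end{equation}

\begin{theorem}\label{thm:spectral}
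There is $R_0=R_0(\Omega)$ such that, for every $\gamma>1$, there is
$C=C(\Omega,\Sigma,\gamma)$ with
\[
\Big(\sum_{k_j\le k}|a_j|^2\Big)^{1/2}\le\exp(Ck^\gamma)
\sup_{|z|\le R_0}|W(\cdot,z)|_\Sigma
\]
for all $k\ge2$ and all coefficients $a_j$.
\end{theorem}

\subsection{Continuation around a convex edge}

We continue a field across a face by reflecting one component and solving an
ordinary differential equation for the others. This is in the spirit of the
reflection laws of Lewy \cite{Lewy}. By alternating between the two faces of an
edge we gain a right angle on each side. Let $(r,\vartheta)$ be polar coordinates
about a line through the origin.

\begin{lemma}\label{lem:edge}
Let $0<\vartheta_0<\pi$, $0<r_0\le1$, $k\ge2$, and let $\lambda$ be real with
$0<|\lambda|\le k$. Suppose that $v$ has $L^2$ norm at most $1$ on the wedge
$\{0<\vartheta<\vartheta_0\}\cap B(0,r_0)$, that $\curl v=\lambda v$ there, and
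that $v\cdot n=0$ on the two faces. Then $v$ extends analytically to the half-ball
$\{|\vartheta-\vartheta_0/2|<\pi/2\}\cap B(0,r_1)$, where it satisfies
\[
\curl v=\lambda v,\qquad|v|\le C(k/r)^C .
\]
The constants $r_1>0$ and $C$ depend only on $\vartheta_0$ and $r_0$.
\end{lemma}

\begin{proof}
All sectors below are intersected with a ball about the origin. Its radius is
halved at each of finitely many steps. Call a function \emph{tempered} on an open
sector if it is analytic there and, on every closed subsector, each of its
derivatives is bounded by $C(k/r)^C$, with $C$ independent of $v$, $\lambda$ and
$k$. Since $\dv v=0$, we have $(\Delta+\lambda^2)v=0$. By \eqref{eq:int}, $v$ is
tempered on $\{0<\vartheta<\vartheta_0\}$.

Suppose that $v$ has a tempered extension to
$\{-\vartheta_1<\vartheta<\vartheta_0+\vartheta_1\}$, where
$0\le\vartheta_1<\pi/2$. We show that the same holds with
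$\vartheta_2:=\min\{\vartheta_0+\vartheta_1,\pi/2\}$ in place of $\vartheta_1$.

Use right-handed coordinates in which the edge is the $x_1$-axis and
$x_2+\ii x_3=re^{\ii\vartheta}$. The component $v_3$ is in $H^1$ up to the open
face $\vartheta=0$ and vanishes on it. Its odd extension therefore solves the
Helmholtz equation across that face. By \eqref{eq:int}, this extension is tempered
on $\{|\vartheta|<\vartheta_0\}$. By the induction hypothesis and oddness, $v_3$
extends to a tempered function on $\{|\vartheta|<\vartheta_2\}$.

The first two components of $\curl v=\lambda v$ read
\begin{equation}\label{eq:ode}
\partial_3\begin{pmatrix}v_1\\v_2\end{pmatrix}
=\lambda\begin{pmatrix}v_2\\-v_1\end{pmatrix}
+\begin{pmatrix}\partial_1v_3\\\partial_2v_3\end{pmatrix}.
\end{equation}
Let $\vartheta_*:=\min\{\vartheta_0,\pi/2\}\le\vartheta_2$. On the sector
$\{-\vartheta_2<\vartheta<\vartheta_*\}$, define $(v_1,v_2)$ by solving
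\eqref{eq:ode} along lines parallel to the $x_3$-axis. We use the extended $v_3$ as
the source, and take the initial values from $v$ on the half-plane
$\vartheta=\vartheta_*/2$. Every such line meets this half-plane, because the
sector lies in $\{x_2>0\}$.

The solution is analytic, and it agrees with $v$ for $0<\vartheta<\vartheta_*$ by
uniqueness for \eqref{eq:ode}. It is thus an analytic continuation of $v$, and it
satisfies $\curl v=\lambda v$. On a closed subsector, $r$ is comparable to $x_2$
along each segment of integration. The propagator of \eqref{eq:ode} is a rotation,
since $\lambda$ is real. Duhamel's formula, differentiated in $x_1$ and $x_2$,
together with \eqref{eq:ode} for the derivatives in $x_3$, shows that the
extension is tempered. The face $\vartheta=\vartheta_0$ is treated in the same
way.

After finitely many steps, $v$ is tempered on
$\{-\pi/2<\vartheta<\vartheta_0+\pi/2\}$. This sector has opening less than
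$2\pi$, and it contains the closed subsector $|\vartheta-\vartheta_0/2|\le\pi/2$.
\end{proof}

As a result, away from the vertices the eigenfields behave as if $\Omega$ had an
interior ball condition.

\begin{lemma}\label{lem:balls}
There are $c,C,d_0>0$, a number $c_0\in(0,\frac14]$ and a compact set
$K_0\subset\Omega$ with the following property. For every $x\in\Omega'$ with
$d(x)<d_0$ there is a ball $B(\xi,R)$ such that
\[
c\le R\le\tfrac12,\qquad B(\xi,c_0R)\subset K_0,\qquad
c\,d(x)\le R-|x-\xi|\le R/2 .
\]
Moreover, for $k\ge2$ and $k_j\le k$, the restriction of $w_j$ to
$\Omega\cap B(\xi,R)$ extends to a solution of $(\Delta+k_j^2)w_j=0$ in
$B(\xi,R)$, and
\begin{equation}\label{eq:ballbound}
|w_j(x')|\le C\Big(\frac{k}{R-|x'-\xi|}\Big)^{C},\qquad x'\in B(\xi,R).
\end{equation}
\end{lemma}

\begin{proof}
First let $x$ be at distance $r<r_2$ from an edge with interior angle
$\vartheta_0<\pi$, where $r_2$ is a small constant. Let $x_0$ be the nearest point
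of the edge. Since $x\in\Omega'$, the domain is a wedge in a ball of fixed radius
about $x_0$. By \eqref{eq:eig}, the fields
\[
v_\pm:=\tfrac12\big(w_j\pm k_j^{-1}\curl w_j\big)
\]
satisfy $\curl v_\pm=\pm k_jv_\pm$, $v_\pm\cdot n=0$ and $\|v_\pm\|\le1$.
Lemma~\ref{lem:edge} thus extends $w_j=v_++v_-$ to a half-ball of radius $r_1$
about $x_0$.

Let $R:=r_1/2$ and $\xi:=x_0+R\nu$, where $\nu$ is the inner unit bisector of the
wedge. The ball $B(\xi,R)$ lies in the half-ball and does not meet the edge, which
gives \eqref{eq:ballbound}. Its center has distance $R\sin(\vartheta_0/2)$ from
the planes of the two faces. For $r_2$ small,
\[
\frac R2\ge r\ge R-|x-\xi|\ge\frac{R^2-|x-\xi|^2}{2R}
\ge r\cos\frac{\vartheta_0}{2}-\frac{r^2}{2R}\ge c\,r\ge c\,d(x).
\]

For any other $x$, let $x_0$ be a nearest point of $\Gamma$. If $d_0$ is small,
$x_0$ stays a fixed distance away from the vertices and from the edges with angle
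less than $\pi$. Hence $B(x_0,r_3)\setminus\Omega$ is convex, for a fixed
$r_3\in(0,1]$. Take $R:=r_3/2$ and $\xi:=x_0+R(x-x_0)/|x-x_0|$. Then
$B(\xi,R)\subset\Omega$ and $R-|x-\xi|=d(x)$. In this case
\eqref{eq:ballbound} follows from \eqref{eq:int}.
\end{proof}

\subsection{Vertices and boundary layers}

Assume that $\sum_{k_j\le k}|a_j|^2=1$, and define for real $t$
\begin{equation}\label{eq:EH}
\mathcal E(t):=W(\cdot,\ii t)=\sum_{k_j\le k}a_j\cos(k_jt)\,w_j,\qquad
\mathcal B(t):=-\int_0^t\curl\mathcal E(t')\,dt' .
\end{equation}
By \eqref{eq:eig}, both fields are solenoidal and tangent to $\Gamma$, and
\[
\partial_t\mathcal E=\curl\mathcal B,\quad
\partial_t\mathcal B=-\curl\mathcal E,\quad
\|\mathcal E\|^2+\|\mathcal B\|^2=1,\quad
\|\curl\mathcal E\|^2+\|\curl\mathcal B\|^2\le k^2 .
\]
The next lemma says that these waves do not stay near the vertices. Its proof uses
the radial multiplier of Morawetz \cite{Morawetz}; see \cite{Lagnese} for
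multipliers in Maxwell's equations.

\begin{lemma}\label{lem:vertex}
There is $T_0=T_0(\Omega)$ such that
$\displaystyle\int_0^{T_0}\big(\|\mathcal E\|_{\Omega'}^2
+\|\mathcal B\|^2_{\Omega'}\big)\,dt\ge1$.
\end{lemma}

\begin{proof}
Let $m(x):=\sum_{x_V}\chi(|x-x_V|)(x-x_V)$, where $\chi$ is smooth, $\chi=1$ on
$[0,r_V]$, and $\chi=0$ near $[2r_V,\infty)$. Then $m\cdot n=0$ on $\Gamma$. The
matrix $Q:=(\dv m)I-Dm-Dm^T$ is bounded, and $Q=I$ in $\Omega\setminus\Omega'$.
For smooth $v$, integration by parts gives
\[
\Re(m\dv v+m\times\curl v,v)=\tfrac12(Qv,v)
+\Re\int_\Gamma\Big((m\cdot v)(n\cdot\bar v)-\tfrac12(m\cdot n)|v|^2\Big)dS .
\]
Both sides are continuous on $H^s(\Omega)^3$ for $\frac12<s<1$, if the left side
is read as the pairing of $H^{s-1}$ with $H^{1-s}$. By \eqref{eq:emb}, the
identity holds for $\mathcal E$ and $\mathcal B$. For these fields the boundary
integral vanishes. Hence
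\begin{align*}
2\frac{d}{dt}\Re(m\times\mathcal E,\mathcal B)
&=2\Re(m\times\curl\mathcal B,\mathcal B)+2\Re(m\times\curl\mathcal E,\mathcal E)\\
&=(Q\mathcal B,\mathcal B)+(Q\mathcal E,\mathcal E)
\ge1-C\big(\|\mathcal E\|_{\Omega'}^2+\|\mathcal B\|_{\Omega'}^2\big).
\end{align*}
Integrate over $(0,T_0)$, use $|(m\times\mathcal E,\mathcal B)|\le C$, and take
$T_0$ large.
\end{proof}

\begin{lemma}\label{lem:layer}
There are $k_0$ and $C$ such that, for $k\ge k_0$, $\eps\in(0,1)$ and
$v\in\mathcal H\cap H(\curl;\Omega)$,
\[
\|v\|^2_{\Omega'\cap\{d<\eps/k\}}\le C\eps^{1/3}
\big(\|v\|^2+k^{-2}\|\curl v\|^2\big).
\]
\end{lemma}

\begin{proof}
For large $k$, cover $\Omega'\cap\{d<1/k\}$ by balls $B$ of two kinds: balls of
radius $C_1/k$ centered on edges, and balls of radius $2/k$ centered on faces. If
$C_1$ is large enough, we can arrange that $\Omega$ coincides in each doubled ball
$2B$ with a wedge or a half-space, respectively, and that the doubled balls have
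bounded overlap. After dilation by $k$ and a rigid motion, only finitely many
configurations occur. Multiply $v$ by a cutoff supported in $2B$, and apply
\eqref{eq:emb} on a fixed polyhedron for each configuration. Scaling back gives
\[
\|v\|_{L^3(\Omega\cap B)}\lesssim k^{1/2}
\big(\|v\|_{\Omega\cap2B}+k^{-1}\|\curl v\|_{\Omega\cap2B}\big).
\]
The set $B\cap\{d<\eps/k\}$ has measure $O(\eps k^{-3})$. Apply H\"older's
inequality on this set, square, and sum over $B$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:spectral}}

Set $R_0:=T_0+2$. It suffices to treat $\gamma=1+1/J$ with an integer $J\ge2$. It
also suffices to treat large $k$, since a sum \eqref{eq:W} for a smaller $k$ is a
special case. Normalize $\sum|a_j|^2=1$.

By Lemma~\ref{lem:layer}, we can fix $\eps\in(0,1)$, independent of $k$, such that
the layer $\Omega'\cap\{d<\eps/k\}$ contributes at most $\frac12$ to the integral
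in Lemma~\ref{lem:vertex}. From now on, constants may depend on $\eps$ and $J$.
Suppose that
\begin{equation}\label{eq:contra}
\sup_{|z|\le R_0}|W(\cdot,z)|_\Sigma\le\exp(-\Lambda k^\gamma).
\end{equation}
We claim that if $\Lambda$ is a sufficiently large constant, then
\begin{equation}\label{eq:claim}
|\mathcal E(x,t)|+|\curl\mathcal E(x,t)|\le k^{-1}
\qquad\text{for }x\in\Omega',\ d(x)\ge\eps/k,\ 0\le t\le T_0 .
\end{equation}
By \eqref{eq:EH}, this gives $|\mathcal B|\le T_0/k$ on the same set.
Lemma~\ref{lem:vertex} then yields $1\le\frac12+Ck^{-2}$, which is false for large
$k$. So \eqref{eq:contra} cannot hold, and the theorem follows. It remains to
prove \eqref{eq:claim}.

Fix $t\in[0,T_0]$ and let $U(x,s):=W(x,s+\ii t)$ for real $s$. Then
$U(\cdot,0)=\mathcal E(t)$. By \eqref{eq:eig}, $U$ satisfies the hypotheses of
Proposition~\ref{prop:faces} with $O=\Omega$ and $I=(-2,2)$. Also
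$\|U(s)\|_{H(\curl)}\lesssim ke^{2k}$ on $I$. Enlarge the set $K_0$ of
Lemma~\ref{lem:balls} so that it contains $\{x\in\Omega:d(x)\ge d_0\}$. For
$\Lambda$ large, Proposition~\ref{prop:faces} and \eqref{eq:contra} give
\begin{equation}\label{eq:start}
|U|+|\nabla U|\le\exp(-N_0)\ \text{ on }K_0\times[-1,1],\qquad
N_0:=\tfrac12\theta\Lambda k^\gamma .
\end{equation}
This proves \eqref{eq:claim} when $d(x)\ge d_0$.

Now let $\eps/k\le d(x)<d_0$, and take the ball $B(\xi,R)$ of
Lemma~\ref{lem:balls}. Put $\rho:=R-|x-\xi|$, so that $c/k\le\rho\le R/2$. By
\eqref{eq:ballbound} and \eqref{eq:weyl}, $U$ extends to a harmonic function on
the four-dimensional ball $\mathbb B$ with center $(\xi,0)$ and radius $R$. At
points $(x',s)\in\mathbb B$ whose distance from $\partial\mathbb B$ is at least
$\rho/4$, it satisfies
\begin{equation}\label{eq:apriori}
|U(x',s)|\le k^Ce^{k|s|}.
\end{equation}

We go from $\xi$ to $x$ in $J$ steps. Smaller balls meet a smaller range of $s$,
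and this is what brings the exponent close to $1$. Set
\[
\sigma:=(\rho/R)^{1/J}\ge ck^{-1/J},\qquad\rho_i:=R\sigma^i,\qquad0\le i\le J .
\]
Let $P_i$ be the point of the segment from $(\xi,0)$ to $(x,0)$ at distance
$\rho_i$ from $\partial\mathbb B$. Thus $P_0=(\xi,0)$ and $P_J=(x,0)$. Let
$\eta_i$ be the supremum of $|U|$ on $B(P_i,c_0\rho_i)$. For $i<J$, apply
\eqref{eq:three} with center $P_i$ and radii
\[
c_0\rho_i\ <\ \rho_i-\tfrac12\rho_{i+1}\ <\ \rho_i-\tfrac14\rho_{i+1}.
\]
The exponent in \eqref{eq:three} is at least $c_1\sigma$, for a constant
$c_1\in(0,1)$. On the largest ball, \eqref{eq:apriori} holds and $|s|\le\rho_i$.
The middle ball contains $B(P_{i+1},\rho_{i+1}/2)$. By the mean value property,
and since $\rho_{i+1}\ge c/k$, we obtain
\begin{equation}\label{eq:step}
\eta_{i+1}\le k^{C}e^{k\rho_i}\,\eta_i^{\,c_1\sigma}
\qquad\text{whenever }\eta_i\le1 .
\end{equation}

Put $N_i:=(c_1\sigma/2)^iN_0$. For $i<J$ we have
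\[
\sigma^{i+1}k^\gamma\ge c\,\sigma^ik\ge c\,k\rho_i,\qquad
\sigma^{i+1}k^\gamma\ge\sigma^Jk^\gamma\ge c\,k^{1/J}.
\]
Hence $N_{i+1}\ge k\rho_i+C\log k$ once $\Lambda$ is large, uniformly in $k$, $x$
and $t$. By \eqref{eq:start}, $\eta_0\le e^{-N_0}$. If $\eta_i\le e^{-N_i}$, then
\eqref{eq:step} gives
\[
\eta_{i+1}\le\exp\big(C\log k+k\rho_i-2N_{i+1}\big)\le e^{-N_{i+1}} .
\]
By induction, $\eta_J\le\exp(-c\Lambda k^{1/J})$. The gradient estimate for
harmonic functions on $B(P_J,c_0\rho)$ now yields
\[
|U(x,0)|+|\nabla U(x,0)|\le Ck\exp(-c\Lambda k^{1/J}).
\]
For $\Lambda$ large this implies \eqref{eq:claim}. \qed

\section{Null controllability}\label{s:null}

We now prove Theorem~\ref{thm:null}. The passage from a spectral inequality to
observability follows the strategy of Lebeau and Robbiano \cite{LR}. We use
analyticity in time as in \cite{AEWZ}, and the telescoping argument of Miller
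\cite{Miller}.

By rescaling $t$ and $g$, we may assume that $\mu=\kappa=1$. (If the rescaled time
exceeds $1$, we control on $(0,1)$ and then set $g=0$.) Given $p>1$, let
$\gamma:=2p/(p+1)\in(1,2)$, so that $p=\gamma/(2-\gamma)$. For
$w^0=\sum_jb_jw_j\in\mathcal H$, let $w(t):=\sum_jb_je^{-k_j^2t}w_j$ be the
uncontrolled solution.

\begin{lemma}\label{lem:interp}
There are $C$ and $\theta$ such that, for all $w^0\in\mathcal H$ and
$0<\tau\le1$,
\[
\|w(\tau)\|\le\exp(C\tau^{-p})\,\delta^\theta\|w^0\|^{1-\theta},\qquad
\delta^2:=\int_0^\tau|w(t)|_\Sigma^2\,dt .
\]
\end{lemma}

\begin{proof}
Let $\|w^0\|=1$. We may assume that $\delta<1$. For $k\ge0$, write
$w=w^{\rm lo}+w^{\rm hi}$, where $w^{\rm lo}$ contains the modes with $k_j\le k$.
The function
\[
\Phi(t):=\varphi_{w^{\rm lo}(t)}|_\Sigma\in L^2(\Sigma)/\C
\]
is entire, and its norm is $|w^{\rm lo}(t)|_\Sigma$. By \eqref{eq:obs}, this norm
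is at most $C(\Re t)^{-1/2}$ for $\Re t>0$. Also, by \eqref{eq:obs} and the energy
identity,
\[
\int_{\tau/4}^\tau|w^{\rm hi}|_\Sigma^2\,dt\lesssim\|w^{\rm hi}(\tau/4)\|^2
\le e^{-k^2\tau/2}.
\]
Therefore $\|\Phi\|_{L^2(\tau/4,\tau)}\lesssim\delta_k:=\delta+e^{-k^2\tau/4}$.

Apply the two-constants theorem in the disc $|t-\tau/2|<\tau/4$, with smallness
on the middle half of its real diameter. The $L^2$ bound on that segment is first
converted into a uniform bound by interpolation with Cauchy's estimate for
$\Phi'$. We obtain $\|\Phi(t)\|\lesssim\tau^{-1/2}\delta_k^\theta$ for
$|t-\tau/2|\le\tau/16$. Hence
\[
\|\Phi^{(l)}(\tau/2)\|\le C\tau^{-1/2}\delta_k^\theta\;l!\,(16/\tau)^l,
\qquad l\ge0,
\]
with $C$ independent of $l$. Let $W$ be the function \eqref{eq:W} built from the
coefficients of $w^{\rm lo}(\tau/2)$. Then
\[
W(\cdot,z)=\sum_{l\ge0}\frac{z^{2l}}{(2l)!}\,(-\partial_t)^lw^{\rm lo}(\tau/2).
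\]
Since $(2l)!\ge(l!)^2$, it follows that
$|W(\cdot,z)|_\Sigma\le e^{C/\tau}\delta_k^\theta$ for $|z|\le R_0$. We apply
Theorem~\ref{thm:spectral}, with $\max\{k,2\}$ in place of $k$, and get
\[
\|w(\tau)\|\le\|w^{\rm lo}(\tau/2)\|+e^{-k^2\tau}
\le\exp(Ck^\gamma+C/\tau)\,\delta_k^\theta .
\]
By Young's inequality, $Ck^\gamma\le\theta k^2\tau/8+C'\tau^{-p}$. If $\delta>0$,
choose $k$ such that $e^{-k^2\tau/4}=\delta$. This gives
$\|w(\tau)\|\le\exp(C\tau^{-p})\delta^{\theta/2}$, which is the assertion. If
$\delta=0$, let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Let $0\le t'<t\le T$ and $\tau:=t-t'$. Apply Lemma~\ref{lem:interp} with initial
value $w(t')$, square, and use Young's inequality. There is a constant $L>0$ such
that
\[
\|w(t)\|^2\le\exp(-\tau^{-p})\|w(t')\|^2
+\exp(L\tau^{-p})\int_{t'}^{t}|w|_\Sigma^2 .
\]
Define $q\in(0,1)$ by $q^{-p}=(L+1)/L$. Put $t_i:=q^iT$ and
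$\tau_i:=t_i-t_{i+1}$. Then $(L+1)\tau_i^{-p}=L\tau_{i+1}^{-p}$, and so
\[
\exp(-L\tau_i^{-p})\|w(t_i)\|^2-\exp(-L\tau_{i+1}^{-p})\|w(t_{i+1})\|^2
\le\int_{t_{i+1}}^{t_i}|w|^2_\Sigma .
\]
Summing over $i\ge0$ gives the observability inequality
\begin{equation}\label{eq:observability}
\|w(T)\|^2\le\exp(CT^{-p})\int_0^T|w(t)|_\Sigma^2\,dt
\qquad\forall w^0\in\mathcal H .
\end{equation}

Testing \eqref{eq:transient} with $w(T-t)$, we find
\[
\int_\Omega y(T)\cdot w^0=\int_\Omega y_0\cdot w(T)
-\int_0^T\!\!\int_\Sigma g(t)\,\varphi_{w(T-t)}\,dS\,dt .
\]
By \eqref{eq:observability}, the map
$\varphi_{w(T-\cdot)}\mapsto\int_\Omega y_0\cdot w(T)$ is a well-defined linear
functional on a subspace of $L^2(0,T;L^2(\Sigma)/\C)$. Its norm is at most
$\exp(CT^{-p})\|y_0\|$. It is therefore represented by some
$g\in L^2(0,T;L^2_0(\Sigma))$ with the same bound. For this $g$, the right side
above vanishes for every $w^0\in\mathcal H$. Hence $y(T)=0$.
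\end{proof}

If $y_0$ is real, then the real part of $g$ is also a null control.

\section{Bodies of revolution}\label{s:rev}

Lemma~\ref{lem:X} and the formulations \eqref{eq:transient} and \eqref{eq:harm}
are valid on any bounded Lipschitz domain. They also make sense with $\Gamma$ in
place of $\Sigma$, for currents $g\in L^2(\Gamma)$ of mean zero on each component
of $\Gamma$. We show that even these currents do not suffice when the conductor
has an axis of symmetry.

Let $G$ be the group generated by the rotations about a line and the reflections
in the planes containing it. Let $r$ be the distance to this line, and let
$e_\vartheta$ be the azimuthal unit vector. With the normalized Haar measure on
$G$, define
\[
\Pi v(x):=\int_G(\det\mathsf R)\,\mathsf R^{-1}v(\mathsf Rx)\,d\mathsf R .
\]
On a rotation invariant set, $\Pi$ is the $L^2$-orthogonal projection onto the
axisymmetric fields parallel to $e_\vartheta$.

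\begin{proposition}\label{prop:rev}
Let $\Omega$ be a rotation invariant bounded Lipschitz domain, and let
$\mu,\kappa$ be positive constants. Allow currents on all of $\Gamma$.
\begin{enumerate}
\item If $\Pi y_0\ne0$, then $y(T)\neq0$ for every $T>0$ and every control.
\item Every time-harmonic state satisfies $\Pi u_g=0$. In particular, let
$D\Subset\Omega$ be rotation invariant, and let $I_1$ be the modified Bessel
function. Then the nonzero solution
$u_d=I_1(\sqrt{\ii\omega\mu\kappa}\,r)\,e_\vartheta$ is orthogonal in $L^2(D)$ to
every $u_g$.
\end{enumerate}
\end{proposition}

\begin{proof}
The operator $\Pi$ preserves $H_0(\curl;\Omega)$ and $\mathcal H$. It is symmetric
for the forms $\int u\cdot v$ and $\int\curl u\cdot\curl v$. Each point is fixed by
a reflection in $G$, so
\[
\Pi\nabla\varphi=\nabla\int_G(\det\mathsf R)\,\varphi(\mathsf R\,\cdot)\,
d\mathsf R=0 .
\]
Hence $\Pi X\subset H_0(\curl;\Omega)$, and we may take $\varphi_{\Pi v}=0$. Test
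\eqref{eq:transient} and \eqref{eq:harm} with $\Pi v$. We find that $\Pi y$ and
$\Pi u_g$ solve these problems with $g=0$. Thus $\Pi u_g=0$, and the eigenfunction
expansion shows that $\Pi y(T)\ne0$ if $\Pi y_0\ne0$. Finally, $u_d$ solves the
homogeneous equation and $\Pi u_d=u_d$.
\end{proof}

The circular cylinder and this field $u_d$ are the domain and the target used in
the numerical experiments of \cite[Sec.~5]{AD}, where the control has two
components. Electrodes cannot excite this field at all in the cylinder. In
contrast, Theorems~\ref{thm:null} and~\ref{thm:runge} apply to every Lipschitz
polyhedron that approximates the cylinder.

\end{document}
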